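# Network Revenue Management with Spare Switches: The Order of Prices Determines the Revenue Loss

Claude

*Autonomous unpublished manuscript*

A retailer who can rarely change prices must decide in which order to post them. The fluid linear program says how long to use each price vector, and existing guarantees for networks treat all orders alike.

We show that the order determines the rate of revenue loss. To each price-based instance with a unique nondegenerate fluid solution we attach a directed graph, which records whose demand noise disturbs whose planned duration. Suppose the best admissible sequence of prices contains, as subsequences, all walks of this graph with at most $r$ vertices, but not all those with $r+1$. For fixed $r\ge1$, the optimal loss over $T$ periods is then $\Theta\big(T^{2^{-r}}(\log T)^{1/2-2^{-r}}\big)$. The lower bound covers fully adaptive policies.

This gives the loss, up to constant factors, for every switching budget. The number of spare switches needed to beat $\sqrt T$ is the size of a minimum feedback vertex set, and is NP-hard to compute. When the graph has a cycle, bounded loss takes $\gamma\log_2\ln T+O(1)$ switches, where $\gamma$ is a rational invariant of the graph.

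## 1. Introduction

We study price-based network revenue management (Gallego and van Ryzin 1997) with known demand and few price changes. Simchi-Levi, Xu and Zhao (2019) identified a critical budget for this problem. If the sparsest optimal solution of the deterministic linear program (DLP) uses $d$ price vectors, then $d-1$ switches give loss $O(\sqrt T)$, and fewer give linear loss. Their policy posts the $d$ vectors in an arbitrary order. They remark that some orders perform better than others, but prove the same guarantee for all.

We ask: *in which order should the prices be posted, and how much does the order matter?*

A small example shows that more than a constant is at stake. A single product has $3T/4$ units of stock. In each period it sells with probability $1/2$ at price 3, and with probability 1 at price 2. The DLP uses each price half of the time. If the high price comes first, the seller can switch when the remaining stock equals the remaining time, and loses $O(1)$. If the low price comes first, nothing can correct the noise of the second half, and every switching rule loses $\Omega(\sqrt T)$.

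In a network, a correction creates noise of its own, which must be corrected in turn. We show that these chains of corrections determine the optimal loss.

### 1.1. Models Considered

Demand is independent over time with known distributions, and the menu of price vectors is finite. The *calendar* of a sample path is its sequence of posted price vectors, with consecutive repetitions merged. We consider two kinds of constraint.

1. **General calendar rules** (Section 2). The calendar must belong to a given family that is closed under taking subsequences. Examples are a prescribed order, markdowns only, and a separate limit on the price changes of each product.
2. **Switching budgets** (Section 3). The calendar has at most $s$ changes.

In both cases, the next price and the time of each change may depend on all past sales.

**1.1.1. Asymptotic regime.** The network and the demand distributions are fixed, and inventories are proportional to $T$. The rule or budget may depend on $T$.

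**1.1.2. Optimality notion.** We measure loss against the DLP. Under the assumptions of our main theorem, the unconstrained optimal policy is within $O(1)$ of the DLP. The same rates therefore hold against that policy.

### 1.2. Main Results

The *noise graph* $G$ has the $d$ optimal price vectors as vertices. It has an arc $k\to j$ when random demand under $k$ changes the time that the re-solved DLP assigns to $j$. Theorem 1 determines the optimal loss under every calendar rule in terms of the walks of $G$.

For switching budgets, let $\sigma_r$ be the length of a shortest word that contains every walk with at most $r$ vertices as a subsequence. Let $\mathrm{fvs}(G)$ be the least number of vertices meeting all directed cycles. If $G$ is acyclic, then $d-1$ switches already give bounded loss. Otherwise the loss is as follows.

| Switching budget | Optimal loss |
|---|---|
| $s<d-1$ | $\Theta(T)$ (previously known) |
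| $d-1\le s<d-1+\mathrm{fvs}(G)$ | $\Theta(\sqrt T)$ |
| $\sigma_r\le s+1<\sigma_{r+1}$, with $r\ge2$ fixed | $\Theta\big(T^{2^{-r}}(\log T)^{1/2-2^{-r}}\big)$ |
| $s\ge\gamma\log_2\ln T-O(1)$, and only then | $O(1)$ |

Here $\gamma=\lim_r\sigma_r/r$. If demand has nonsingular covariance under every optimal price vector, then $G$ is complete, $r=\lfloor s/(d-1)\rfloor$ and $\gamma=d-1$. When price vectors can close products, every directed graph occurs.

Simchi-Levi, Xu and Zhao (2019, Section 2.2) left open how small the gap to the DLP can be with more than $d-1$ switches. Theorem 1 and Proposition 1 settle this for every instance whose DLP has a unique optimal solution, degenerate or not. We do not classify instances with several optimal solutions. Proposition 2 shows that they behave differently: adding a noisier copy of a price vector can reduce a polynomial loss to a constant.

### 1.3. Other Related Literature

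The closest work is Simchi-Levi, Xu and Zhao (2019). Its revised version still gives the bound $\tilde O(\sqrt T)$ for all $s\ge d-1$. For one product, Gallego and van Ryzin (1994) and Feng and Gallego (1995) study the timing of a single price change. Ma et al. (2021) show that a static calendar should go from high to low to obtain a constant-factor guarantee. Jasin (2014) and Chen et al. (2016) limit price adjustments when prices are continuous.

Repeated square roots are familiar from re-solving in quantity-based models. Reiman and Wang (2008) use one re-solve, and Jasin and Kumar (2012) obtain $O(T^{2^{-M}})$ with $M$ solves. Under degeneracy, Bumpensanti and Wang (2020) obtain bounded loss with $O(\log\log T)$ solves, and Li et al. (2024) obtain $O(T^{(1/2+\epsilon)^M})$. Our upper bound borrows their shrinking time scales. Those results are upper bounds that count linear programs, and actions may change freely between solves, so the order of actions plays no role.

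The same scales, with logarithmic factors, appear as the critical functions of Bartroff (2006), who samples a one-dimensional Brownian motion in stages. His restriction is on observations, whereas our seller observes every period. Back-and-forth sweeps along a shortest Hamiltonian path are used for bandits by Simchi-Levi and Xu (2023). The link between feedback vertex sets and supersequences of two-letter words is classical (Timkovskii 1989).

To our knowledge, the characterization by walks is new, as are the matching bounds below $\sqrt T$ for switching budgets, even when $G$ is complete.

### 1.4. Mathematical Notations

We write $[d]=\{1,\dots,d\}$ and $x^\pm=\max\{\pm x,0\}$. The unit vectors are $e_k$, and $\|\cdot\|$ is the maximum norm. Constants $c,C>0$ may change from line to line. Unless stated otherwise, these constants and those hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the instance, and not on $T$, $r$, the rule or the policy. Subsequences need not be contiguous, and walks may repeat vertices.

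## 2. General Calendar Rules

### 2.1. Definition of Problems

There are $T\ge2$ periods, $n$ products, $m$ resources and a nonnegative consumption matrix $A$. Resource $i$ has inventory $b_iT>0$. The menu consists of nonnegative price vectors $p_1,\dots,p_K$, which we call *prices*. Posting price $k$ draws a fresh demand vector $Q^k\in[0,1]^n$, earns $p_k^\top Q^k$ and consumes $AQ^k$. The joint law of $Q^k$ is arbitrary, so Bernoulli demand is a special case.

We treat time as resource 0, with $b_0=1$. Let $U^k=(1,AQ^k)$, $\mu_k=\mathbb E U^k$ and $\rho_k=\mathbb E\,p_k^\top Q^k$. Let $a_{\max}\ge1$ bound the entries of every $U^k$.

Write $k_t$ for the price posted in period $t$, and $R(t)$ for the remaining resources after that period. Selling ends at time $\tau$, the first period in which some inventory is exceeded, or $T$ if there is none. It does not matter whether the revenue of the violating period is collected. All processes are frozen after $\tau$. Policies may randomize, and $\mathcal F_t$ denotes the history.

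A *rule* $\mathcal C$ is a set of words over $[K]$ that is closed under taking subsequences and contains a nonempty word. A policy obeys $\mathcal C$ if its calendar lies in $\mathcal C$ almost surely. Define

$$J=\max\Big\{\sum_k\rho_kx_k:\ \sum_k\mu_kx_k\le bT,\ x\ge0\Big\},\qquad \mathrm{Loss}(\pi)=\max\{1,\,J-\mathrm{Rev}(\pi)\},$$

where $\mathrm{Rev}$ is expected revenue. Let $\mathrm{Loss}(\mathcal C)$ be the infimum over policies that obey $\mathcal C$.

Except in Proposition 2, we assume that the DLP has a unique optimal solution $x^*T$. Relabel its support as $[d]$. Let $I$ be the set of binding constraints and let $M=(\mu_{ik})_{i\in I,k\in[d]}$. By uniqueness, the columns of $M$ are linearly independent.

Call the instance *regular* if, for every $k\in[d]$, the vector $U^k_I$ lies in the range of $M$ almost surely. A nondegenerate solution has $|I|=d$, so it is always regular. For given $\mu_1,\dots,\mu_K$, almost every pair $(\rho,b)$ has a unique nondegenerate solution.

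In a regular instance, define the *noise* $\xi^k\in\mathbb R^d$ by $U_I^k=M(e_k-\xi^k)$. It has mean zero, and $\|\xi^k\|\le\beta$ for some constant $\beta\ge1$.

**Definition 1.** The *noise graph* $G$ has vertex set $[d]$. For $j\ne k$, it has the arc $k\to j$ if $\mathrm{Var}(\xi^k_j)>0$. The *depth* of a word is the supremum of the integers $r\ge0$ such that every walk of $G$ with at most $r$ vertices is a subsequence of the word. The depth of a rule is the supremum of the depths of its words.

Let $N_j(t)$ count the postings of $j$ up to time $t$. Let $Z(t)$ be the total noise from postings of prices in $[d]$. The *balance* of price $j\in[d]$ is

$$X_j(t)=x_j^*T-N_j(t)+Z_j(t).$$

As long as only prices in $[d]$ have been used, $R_I(t)=MX(t)$. Thus $X_j$ is the remaining time planned for $j$. The martingale $Z_j$ moves only when the posted price belongs to $\mathrm{In}(j)=\{j\}\cup\{i:i\to j\}$.

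### 2.2. Overview of Results

Put $\Psi_0(T)=T$, $\Psi_\infty(T)=1$ and, for $1\le r<\infty$,

$$\Psi_r(T)=T^{2^{-r}}\big(1+2^{-r}\ln T\big)^{1/2-2^{-r}}.$$

**Theorem 1.** *For every regular instance there are $c,C>0$ such that, for every $T$ and every rule $\mathcal C$ of depth $r\in\{0,1,\dots,\infty\}$,*

$$c\,\Psi_r(T)\le \mathrm{Loss}(\mathcal C)\le C\,\Psi_r(T).$$

The lower bound is trivial for $r=\infty$ and otherwise follows from Theorem 2. The upper bound is trivial for $r=0$ and otherwise follows from Theorem 3. Both proofs use the scales

$$z_g=2^{-g}\ln T,\qquad v_g=e^{z_g}z_g^{\,1-2^{-g}}\qquad(g\ge0).$$

Direct calculation gives $v_0=T$ and

$$\tfrac14v_gz_g\le v_{g+1}^2\le\tfrac12v_gz_g,\qquad \Psi_r(T)=\Theta(\sqrt{v_{r-1}})\ \text{ whenever } z_{r-1}\ge1. \tag{1}$$

They also use the following reduction of loss to balances.

**Lemma 1.** *Consider a regular instance.*

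*(a) Every policy satisfies $\mathbb E\|X(\tau)\|\le C\,\mathrm{Loss}(\pi)$.*

*(b) If $\pi$ uses only prices in $[d]$ up to a stopping time $\theta\le\tau$ with $R(\theta)\ge0$, then $\mathrm{Loss}(\pi)\le C(1+\mathbb E\|X(\theta)\|)$.*

*Proof of Lemma 1.* Every solvable linear program has a strictly complementary pair of optimal solutions (Goldman and Tucker 1956). Since the primal solution is unique, there is a dual optimum $\lambda\ge0$ with two properties: $\lambda_i>0$ exactly for $i\in I$, and $\Delta_k=\lambda^\top\mu_k-\rho_k\ge0$ is positive exactly for $k>d$. For any stopping time $\theta\le\tau$, optional stopping gives

$$J-\mathbb E\sum_{t\le\theta}\rho_{k_t}=\mathbb E\Big[\lambda^\top R(\theta)+\sum_{t\le\theta}\Delta_{k_t}\Big]. \tag{2}$$

Part (b) follows because $R_I(\theta)=MX(\theta)$ and later revenue is nonnegative.

For (a), let $N_{\rm off}$ count the postings outside $[d]$. Every entry of $R(\tau)$ is at least $-a_{\max}$. Hence (2) gives $\mathrm{Rev}(\pi)\le J+C$ and

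$$\mathbb E\big[\|R_I(\tau)\|+N_{\rm off}\big]\le C\,\mathrm{Loss}(\pi). \tag{3}$$

Finally, $\|MX(\tau)-R_I(\tau)\|\le a_{\max}N_{\rm off}$ and $M$ is injective. □

### 2.3. Lower Bounds

The first lemma holds even with unlimited switches. It shows that while $k$ has balance $\ell$, each out-neighbor of $k$ needs a balance well above $\sqrt\ell$. Define the nonnegative martingale

$$D(t)=\mathbb E\big[\|X(\tau)\|\mid\mathcal F_t\big].$$

**Lemma 2.** *There are constants $a_0,\kappa>0$ with the following property. Let $a\ge a_0$ and $\ell\ge a^4$. Under any policy, whenever some arc $k\to j$ has $X_k(t)\ge\ell$ and $X_j(t)\le a\sqrt\ell$,*

$$D(t)\ge e^{-\kappa a^2}\sqrt\ell.$$

*Proof of Lemma 2.* Condition on $\mathcal F_t$ and write $x=X(t)$. Among the arcs $k\to j$ with $x_k\ge\ell$ and $x_j\le a\sqrt{x_k}$, choose one that maximizes $y=x_k$. Then

$$x_i\le y\quad(i\in\mathrm{In}(j)),\qquad x_i\le y^2/a^2\quad(i\in\mathrm{In}(k)). \tag{4}$$

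For $i=j$ in the first inequality and $i=k$ in the second, this follows from $y\ge a^2$. Any other violation would make $i\to j$ or $i\to k$ a qualifying arc with $x_i>y$.

Generate the future demands under $k$ from an i.i.d. tape, and put $h=\lfloor y/(4\beta)\rfloor$. Let $H$ be the event that the values of $\xi_j^k$ in the first $h$ cells sum to at most $-3a\sqrt y$.

For $a_0$ large, these cells split into $\lceil a^2\rceil$ blocks, each of length at least $y/(16\beta a^2)\ge a_0^2/(16\beta)$. Since $\mathrm{Var}(\xi^k_j)>0$, the central limit theorem gives a constant $q_0\in(0,1)$ such that a block of any such length $N$ has sum at most $-12\sqrt{\beta N}\le-3\sqrt y/a$ with probability at least $q_0$. Therefore

$$\Pr(H)\ge q_0^{2a^2}=e^{-\kappa a^2},\qquad \kappa=2\ln(1/q_0).$$

Fix values of the first $h$ cells that belong to $H$, and write $\Pr'$ and $\mathbb E'$ for the conditional law. It suffices to show that $\mathbb E'\|X(\tau)\|\ge\sqrt y$. Suppose otherwise.

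Split the noise accumulated after time $t$ as $Z^\circ+Z'$, where $Z^\circ$ comes from the fixed cells. Then $\|Z^\circ\|\le y/4$ at all times, and $Z'$ is a $\Pr'$-martingale. The number of postings of $i$ after time $t$ is

$$n_i=x_i-X_i(\tau)+Z_i^\circ(\tau)+Z_i'(\tau). \tag{5}$$

Thus $\mathbb E'n_i\le x_i+y$. By (4) and the maximal inequality for square-integrable martingales,

$${\Pr}'\big(\max|Z_j'|>a\sqrt y\big)\le\frac{2d\beta^2}{a^2},\qquad {\Pr}'\big(\max|Z_k'|>y/4\big)\le\frac{32d\beta^2}{a^2}.$$

Markov's inequality gives $\Pr'(\|X(\tau)\|>y/4)\le4/a^2$. For $a_0$ large, with probability at least $1/2$ none of these three events occurs. In that case (5) gives $n_k\ge y/4\ge h$, and just after the $h$-th posting of $k$,

$$X_j\le a\sqrt y-3a\sqrt y+a\sqrt y=-a\sqrt y.$$

So, with probability at least $1/2$, the $h$-th posting occurs and leaves $X_j\le-a\sqrt y$. From that stopping time on, $X_j$ is a $\Pr'$-supermartingale. Hence $\mathbb E'\|X(\tau)\|\ge a\sqrt y/2\ge\sqrt y$, a contradiction. □

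**Theorem 2.** *Fix a regular instance and $\eta\in(0,1)$. There is $c_\eta>0$ such that, for all $T$ and all integers $r\ge0$, any policy with $\mathrm{Loss}(\pi)\le c_\eta\Psi_r(T)$ produces a calendar of depth at least $r+1$ with probability at least $1-\eta$.*

*Proof of Theorem 2.* Let $L=\mathbb E\|X(\tau)\|$. By Lemma 1, $L\le Cc_\eta\Psi_r(T)$. Since $\mathrm{Loss}(\pi)\ge1$, we also have $\Psi_r(T)\ge1/c_\eta$.

First let $r=0$. If $j\in[d]$ is never posted, then $x_j^*T=X_j(\tau)-Z_j(\tau)$. This has probability at most $(L+\beta\sqrt T)/(x_j^*T)$, which is below $\eta/d$ for $c_\eta$ small.

Now let $r\ge1$. Fix $\epsilon>0$ with $3\epsilon\le\min_{j\in[d]}x_j^*$ and $16\kappa\epsilon\le1$. We will choose a large constant $\Gamma$, then a small $\delta\le1$, and then a large $z^*$. Define levels

$$\ell_g=\epsilon v_g\quad(0\le g<r),\qquad \ell_r=\Gamma\sqrt{\ell_{r-1}}.$$

By taking $c_\eta$ small, we may assume that $z_{r-1}\ge z^*$ and $L\le\delta\sqrt{\ell_{r-1}}$.

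For $g<r$, define $a_g$ by $2\ell_{g+1}=a_g\sqrt{\ell_g}$. Then $a_{r-1}=2\Gamma$, and (1) gives $\epsilon z_g\le a_g^2\le2\epsilon z_g$ for $g\le r-2$. With $\Gamma$ and $z^*$ large, we have $a_g\ge a_0$, $\ell_g\ge a_g^4$, $2\ell_{g+1}\le\ell_g$ and $\ell_r\ge2(1+\beta)$.

*Step 1: balances cross the levels in the order of the arcs.* For $g<r$, let $V_g$ be the event that at some time some arc $k\to j$ has $X_k\ge\ell_g$ and $X_j\le2\ell_{g+1}$. Lemma 2 and Doob's inequality for $D$ give

$$\Pr(V_g)\le Le^{\kappa a_g^2}/\sqrt{\ell_g}.$$

For $g=r-1$, this is at most $\delta e^{4\kappa\Gamma^2}$. For $g\le r-2$, we have $L\le\sqrt{\ell_{g+1}}$, so (1) bounds it by

$$e^{z_g/8}\sqrt{v_{g+1}/v_g}\le z_g^{1/4}e^{-z_g/8}\le C/z_g.$$

Since $z_{g-1}=2z_g$,

$$\sum_{g<r}\Pr(V_g)\le\delta e^{4\kappa\Gamma^2}+C/z^*. \tag{6}$$

*Step 2: noise alone does not cause a crossing.* For $0\le g\le r$, let $\alpha_{j,g}$ be the first time that $X_j\le2\ell_g$, and let $\omega_{j,g}$ be the first time that $X_j\le\ell_g$. All these times are at most $\tau$ unless $\|X(\tau)\|>\ell_r$, which has probability at most $\delta/\Gamma$.

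Let $W_{j,g}$ be the event that $\alpha_{j,g}\le\tau$ and $Z_j$ later deviates by at least $\ell_g/2$ from $Z_j(\alpha_{j,g})$. The maximal inequality gives $\Pr(W_{j,0})\le C/T$.

Let $g\ge1$ and $\alpha=\min\{\alpha_{j,g},\tau\}$. Outside $V_{g-1}$, if $\alpha_{j,g}\le\tau$, then $X_i(\alpha)\le\ell_{g-1}$ for all $i\in\mathrm{In}(j)$. This last condition is $\mathcal F_\alpha$-measurable. When it holds, each such $i$ satisfies

$$\mathbb E[N_i(\tau)-N_i(\alpha)\mid\mathcal F_\alpha]=X_i(\alpha)-\mathbb E[X_i(\tau)\mid\mathcal F_\alpha]\le\ell_{g-1}+D(\alpha).$$

The maximal inequality and $\mathbb ED(\alpha)=L\le\ell_{g-1}$ give

$$\Pr(W_{j,g}\setminus V_{g-1})\le\frac{4d\beta^2(\ell_{g-1}+L)}{\ell_g^2}\le\frac{32d\beta^2}{a_{g-1}^2}.$$

These bounds sum over $j$ and $g$ to at most $C(\Gamma^{-2}+1/z^*)$. Together with (6), this lets us choose $\Gamma,\delta,z^*$, independently of $r$, so that the union of all the exceptional events has probability at most $\eta$.

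*Step 3: every walk appears.* Work outside the exceptional events. We have $X_j(0)>2\ell_g$, and each step of $X_j$ has size at most $1+\beta$. Hence $X_j(\alpha_{j,g})\ge3\ell_g/2$. Since $W_{j,g}$ does not occur, price $j$ is posted in some period $t_{j,g}\in(\alpha_{j,g},\omega_{j,g}]$. Since $V_g$ does not occur, every arc $k\to j$ satisfies

$$t_{k,g}\le\omega_{k,g}\le\alpha_{j,g+1}<t_{j,g+1}\qquad(g<r).$$

Any walk $j_0,\dots,j_q$ with $q\le r$ is therefore posted at the increasing times $t_{j_0,0},\dots,t_{j_q,q}$. Consecutive vertices of a walk differ, so the walk remains a subsequence after repetitions are merged. □

### 2.4. Upper Bounds

Call price $k$ *blocked* if $R_i<a_{\max}$ for some $i\in\{0,\dots,m\}$ with $\mu_{ik}>0$. A blocked price stays blocked. Posting an unblocked price keeps $R\ge0$.

The following policy fixes the order of prices in advance and adapts only their durations. Its counters follow the update rule of the asynchronous Bellman–Ford algorithm.

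**Definition 2.** Given a word $w$ over $[d]$ and an integer $r\ge1$, set the targets $u_g=48d\beta^2v_g$ for $0\le g<r$, and $u_r=0$. Start with counters $g_k=0$ for all $k\in[d]$. For each letter $k$ of $w$ in turn:

1. Compute $g'=\min\{r,\ 1+\min_{i\to k}g_i\}$, where $\min\emptyset=\infty$.
2. If $g'>g_k$, set $g_k=g'$ and post $k$ as long as $X_k>u_{g'}$ and $k$ is unblocked. This *run* may be empty.

Let $\theta$ be the time at which $w$ is exhausted. After $\theta$, keep the current price, or any one letter of $w$ if nothing has been posted.

The calendar of this policy is a subsequence of $w$.

**Lemma 3.** *After a prefix of $w$ is processed, $g_k$ is the largest $g\le r$ such that every walk ending at $k$ with at most $g$ vertices is a subsequence of that prefix.*

*Proof of Lemma 3.* Use induction on the prefix $w'$. Appending $k$ does not affect walks that end elsewhere. A walk ending at $k$ is a subsequence of $w'k$ exactly when deleting its last vertex leaves a subsequence of $w'$. What is left is either empty or a walk ending at an in-neighbor of $k$. □

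**Theorem 3.** *In a regular instance, let $w$ have depth at least $r\ge1$. Then some policy whose calendar is always a subsequence of $w$ has $\mathrm{Loss}(\pi)\le C\Psi_r(T)$.*

*Proof of Theorem 3.* Delete from $w$ the letters outside $[d]$, and let $z^*\ge1$ be a large constant. If $\ln T<z^*$, the claim is trivial. If $r=\infty$ or $z_{r-1}<z^*$, decrease $r$ until $z^*\le z_{r-1}<2z^*$. The bound for this smaller $r$ is $O(1)$, which suffices because every $\Psi_r$ is at least 1.

We may thus assume that $z_{r-1}\ge z^*$. For $z^*$ large,

$$2d\,u_g\le u_{g-1},\qquad 2u_g\le e^{z_{g-1}}\qquad(1\le g<r). \tag{7}$$

Run the policy of Definition 2. By Lemma 3, every counter reaches $r$. By Lemma 1 and (1), it suffices to prove $\mathbb E\|X(\theta)\|=O(\sqrt{u_{r-1}})$.

Let $\theta_{k,g}$ be the end of the run in which $g_k$ first becomes at least $g$, with $\theta_{k,0}=0$. These are stopping times, and $\theta_{i,g-1}\le\theta_{k,g}$ for all $i\in\mathrm{In}(k)$. Put

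$$n_{k,g}=N_k(\theta)-N_k(\theta_{k,g}),\qquad Y_{k,g}=\max_{\theta_{k,g}\le t\le\theta}|Z_k(t)-Z_k(\theta_{k,g})|.$$

For $g\ge1$, at time $\theta_{k,g}$ either $k$ is blocked or $X_k\le u_g$. Up to time $\theta$, price $k$ is posted only when $X_k>0$. Hence

$$n_{k,g}\le u_g+Y_{k,g}+1. \tag{8}$$

*Step 1: the targets absorb later noise.* We prove by induction on $g$ that

$$\Pr(Y_{k,g}>yu_g)\le(yu_g)^{-2}\qquad(y\ge1,\ 1\le g<r). \tag{9}$$

First, $\Pr(n_{i,g-1}>3yu_{g-1})\le(yu_{g-1})^{-2}$ for every $i$. For $g=1$ this holds because $n_{i,0}\le T$. For $g>1$ it follows from (8) and the induction hypothesis.

Outside these $d$ events, at most $3dyu_{g-1}$ periods in $(\theta_{k,g},\theta]$ use a price in $\mathrm{In}(k)$. These periods are chosen predictably, so the maximal Azuma–Hoeffding inequality applies to them. With (1), it gives

$$\Pr(Y_{k,g}>yu_g)\le\frac{d}{(yu_{g-1})^2}+2\exp\Big(-\frac{yu_g^2}{6d\beta^2u_{g-1}}\Big)\le\frac{d}{(yu_{g-1})^2}+2e^{-2yz_{g-1}}.$$

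Now (7), and the inequality $e^{-2yz}\le y^{-2}e^{-2z}$ for $y,z\ge1$, yield (9).

Integrating (9) gives $\mathbb E(Y_{k,g}-u_g)^+\le1/u_g$. By (7), these terms sum to $O(1)$ over $1\le g<r$. Also $\mathbb En_{i,r-1}\le4u_{r-1}$, by (8) if $r>1$ and trivially if $r=1$. Doob's inequality then gives $\mathbb EY_{k,r}^2\le16d\beta^2u_{r-1}$.

*Step 2: negative balances.* Suppose $k$ is posted by time $\theta$, and let $g$ be its counter during its last nonempty run. That run ends at $\theta_{k,g}$ with $X_k>u_g-1-\beta$. Afterwards only noise changes $X_k$. Thus

$$X_k(\theta)^-\le1+\beta+\sum_{g=1}^r(Y_{k,g}-u_g)^+.$$

If $k$ is not posted by time $\theta$, then $X_k(\theta)^-\le(|Z_k(\theta)|-x_k^*T)^+\le Z_k(\theta)^2/(x_k^*T)$, which has mean $O(1)$. Therefore $S=\sum_kX_k(\theta)^-$ satisfies $\mathbb ES=O(\sqrt{u_{r-1}})$.

*Step 3: positive balances.* If $k$ is unblocked at time $\theta$, then $X_k(\theta_{k,r})\le0$, so $X_k(\theta)\le Y_{k,r}$.

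If $k$ is blocked by a resource $i\in I$, then $\sum_j\mu_{ij}X_j(\theta)=R_i(\theta)<a_{\max}$ with $\mu_{ik}>0$. Hence $X_k(\theta)\le C(1+S)$.

Finally, let $i\notin I$. The process $R_i-\sum_j\mu_{ij}X_j$ is a martingale with bounded increments that starts at $\epsilon_iT$, for a constant $\epsilon_i>0$. If $R_i(\theta)<a_{\max}$, it ends below $a_{\max}(1+S)$. In that case, either $a_{\max}(1+S)\ge\epsilon_iT/2$ or the martingale has fallen by $\epsilon_iT/2$. By the Markov and Chebyshev inequalities, this has probability at most $C(1+\mathbb ES)/T$. Since $\|X(\theta)\|\le CT$ always, it contributes at most $C(1+\mathbb ES)$ to the expectation.

Summing the contributions gives $\mathbb E\|X(\theta)\|=O(\sqrt{u_{r-1}})$. □

This proves Theorem 1. In the remaining instances with a unique optimum, spare switches do not improve the order of the gap to the DLP.

**Proposition 1.** *Suppose the DLP has a unique optimal solution but the instance is not regular. If some word of $\mathcal C$ contains all of $[d]$, then $\mathrm{Loss}(\mathcal C)=\Theta(\sqrt T)$.*

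*Proof of Proposition 1.* Choose $y$ with $y^\top M=0$ and $k\in[d]$ with $\mathrm{Var}(y^\top U^k_I)>0$. Let $W$ be the sum of the realized values of $y^\top U_I$ over all postings of prices in $[d]$. It is the terminal value of a martingale with bounded increments, so $\mathbb EW^4\le CT^2$.

Inequality (3) did not use regularity. Since $y^\top b_I=0$, it gives $\mathbb E|W|\le C\,\mathrm{Loss}(\pi)$. Since $M(x^*T-\mathbb EN(\tau))=\mathbb ER_I(\tau)+O(\mathbb EN_{\rm off})$, it also gives $\mathbb EN_k(\tau)\ge x_k^*T-C\,\mathrm{Loss}(\pi)$. Thus either the loss is linear or $\mathbb EW^2\ge cT$. In the second case, Hölder's inequality gives

$$\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}\ge c\sqrt T.$$

For the upper bound, go through $[d]$ in an admissible order, posting each $k$ for $\lfloor x_k^*T\rfloor$ periods or until it is blocked. The shortfalls $x_j^*T-N_j$ are nonnegative. Each process $R_i-\sum_j\mu_{ij}(x_j^*T-N_j)$ is a martingale with bounded increments and a nonnegative start. If $i$ blocks $k$, then $\mu_{ik}$ times the shortfall of $k$ is at most $a_{\max}$ plus the absolute change of this martingale. Every shortfall therefore has mean $O(\sqrt T)$, and so does the lost revenue. □

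## 3. Switching Budgets

### 3.1. Definition of Problems

A budget of $s$ switches is the rule consisting of all words of length at most $s+1$. Denote its loss by $\mathrm{Loss}[s]$. Let $\sigma_r$ be the least length of a word of depth at least $r$, so that $\sigma_0=0$ and $\sigma_1=d$. For regular instances, Theorem 1 gives, uniformly in $s$ and $T$,

$$\mathrm{Loss}[s]=\Theta\big(\Psi_{r(s)}(T)\big),\qquad r(s)=\sup\{r:\sigma_r\le s+1\}. \tag{10}$$

It remains to study $\sigma_r$. For a graph in which every arc has its reverse, let $\mathrm{oct}(G)$ be the least number of vertices whose removal leaves a bipartite graph.

### 3.2. Upper and Lower Bounds

**Theorem 4.** *Let $r\ge1$.*

*(a) If $G$ is acyclic, then $\sigma_r=d$.*

*(b) For every $G$, $\sigma_2=d+\mathrm{fvs}(G)$ and*
$$d+(r-1)\,\mathrm{fvs}(G)\le\sigma_r\le d+(r-1)(d-1).$$

*(c) A complete graph has $\sigma_r=r(d-1)+1$. A directed cycle has $\sigma_r=d+r-1$.*

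*(d) There is a rational number $\gamma$ such that $\sigma_r=\gamma r+O(1)$.*

*(e) If every arc has its reverse and no vertex is isolated, then $\gamma=(d+\mathrm{oct}(G))/2$.*

*Proof of Theorem 4.* (a) A topological order contains every walk.

(b) Run the counters of Definition 2 on a word of depth at least $r$. For $1\le g<r$, let $F_g$ be the set of vertices whose counter equals $g$ at some point. On any directed cycle, consider the first vertex whose counter becomes at least $g$. Its predecessor's counter is then at most $g-1$, so its own is exactly $g$. Hence $F_g$ meets every cycle. Each letter creates at most one new counter value, and all counters end at $r$. The word therefore has length at least

$$d+\sum_{g=1}^{r-1}|F_g|\ge d+(r-1)\,\mathrm{fvs}(G). \tag{11}$$

For $r=2$, equality is attained by listing a minimum feedback vertex set $F$, then $G-F$ in topological order, then $F$ again.

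For the general upper bound, take $r$ alternating sweeps $1,2,\dots,d,d-1,\dots,1,2,\dots$, where consecutive sweeps share an endpoint. Place the $g$-th vertex of a walk in sweep $g$. The positions increase strictly because consecutive vertices differ.

(c) For a complete graph, the two bounds in (b) agree. For the cycle $1\to\dots\to d\to1$, the first $d+r-1$ letters of the periodic word $1,\dots,d,1,\dots$ attain the lower bound.

(d) The quantity $\sigma_r$ is additive over strongly connected components. Indeed, restricting a word to each component gives one inequality, and concatenating optimal words in topological order gives the other. A one-vertex component contributes 1.

Now let $G$ be strongly connected with $d\ge2$, and run the counters without the cap $r$. The depth of the word read so far is $\min_kg_k$. Every arc $i\to k$ satisfies $g_k\le g_i+1$, so all counters lie within $d-1$ of one another. Modulo a common shift, they form a finite transition system, in which each letter earns the resulting increase in $\min_kg_k$.

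Let $\nu$ be the largest mean earning of a reachable cycle in this system. It is rational. Any trajectory splits into cycles and a path of bounded length, and the best cycle can be repeated. So the largest depth of a word of length $N$ is $\nu N+O(1)$. By (b), $\nu>0$, and we take $\gamma=1/\nu$.

(e) Neighboring counters differ by at most 1, so no counter jumps by more than 2. Thus $F_g\cup F_{g+1}=[d]$ for $1\le g\le r-2$. The complement of each $F_g$ is an independent set, so removing $F_g\cap F_{g+1}$ leaves a bipartite graph. Hence $|F_g|+|F_{g+1}|\ge d+\mathrm{oct}(G)$, and (11) gives the lower bound.

Conversely, let $F$ be a smallest set whose removal leaves a bipartite graph. Let $P_0,P_1,P_2,\dots$ alternate between the two sides of that graph, and consider the word $P_0FP_1FP_2\cdots FP_r$. Each factor $P_{g-1}FP_g$ lists every vertex once. Place the $g$-th vertex of a walk in that factor. Two consecutive vertices cannot both lie in the independent set $P_g$, so the positions increase. The word has length $r(d+\mathrm{oct}(G))/2+O(1)$. □

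Formula (10) and Theorem 4 give the table in Section 1.2. For its last row, observe that $\Psi_r(T)=O(1)$ exactly when $r\ge\log_2\ln T-O(1)$, and that $r(s)=s/\gamma+O(1)$ when $G$ has a cycle.

### 3.3. Computational Lower Bounds

**Theorem 5.** *Every loopless directed graph $G$ is the noise graph of an instance with a unique nondegenerate DLP solution, independent Bernoulli demands, and consumption entries in $\{0,\dots,5\}$. Given such an instance and a budget $s$, it is NP-hard to decide whether $\mathrm{Loss}[s]=o(\sqrt T)$.*

*Proof of Theorem 5.* Use $d$ resources and the linearly independent vectors $f_k=\mathbf 1+e_k$. Price $k$ opens one product with consumption $2f_k$. For each arc $k\to j$, it also opens two products with consumptions $2f_k+f_j$ and $2f_k-f_j$. All other products have a prohibitive price and zero demand.

Under price $k$, each open product sells independently with probability $1/(2+4\deg^+(k))$, where $\deg^+$ is the out-degree. Its price is the total number of resource units it uses. The mean consumption under $k$ is then $f_k$.

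Set the inventory vector to $\frac T{2d}\sum_kf_k$. Revenue equals total consumption, so the unique DLP optimum is $x_k=T/(2d)$ for all $k$. The time constraint is slack and $M=(f_1,\dots,f_d)$. For $j\ne k$, the noise $\xi_j^k$ is the difference of two independent nonconstant Bernoulli variables if $k\to j$ is an arc, and is zero otherwise. Thus the noise graph is $G$.

By (10) and Theorem 4(b), $\mathrm{Loss}[s]=o(\sqrt T)$ exactly when $\mathrm{fvs}(G)\le s-d+1$. Deciding this is NP-hard (Karp 1972). □

For these instances, the budget needed for sublinear loss is found by solving one linear program, but the budget needed to beat $\sqrt T$ is hard to find. A recent preprint (OpenAI 2026) states that approximating $\mathrm{fvs}$ within any constant factor is NP-hard. The reduction transfers that statement to the number of spare switches.

### 3.4. Implications

**The direction of a price cycle.** Suppose $G$ is a directed cycle and $s\ge d-1$. Cycling through the prices along the arcs gives depth $s-d+2$. Cycling against the arcs gives depth $\lfloor s/(d-1)\rfloor$. With five prices and seven optimally timed switches, the two losses are $\Theta(T^{1/16}(\log T)^{7/16})$ and $\Theta(\sqrt T)$.

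**Fully random demand.** Suppose the instance is regular, $d\ge2$, and each $Q^k$ with $k\in[d]$ has nonsingular covariance. Row $j$ of a left inverse of $M$ defines an affine function $\varphi_j$ of the demand vector, with $\varphi_j(Q^k)=\mathbb 1\{j=k\}-\xi^k_j$. Taking means shows that $\varphi_j$ is not constant. Hence every $\xi_j^k$ has positive variance, and $G$ is complete. Therefore

$$\mathrm{Loss}[s]=\Theta\big(\Psi_{\lfloor s/(d-1)\rfloor}(T)\big).$$

**Budgets in expectation.** For a fixed integer $s$, requiring only that the *expected* number of switches be at most $s$ does not change the rate. Suppose $r(s)$ is finite, and apply Theorem 2 with $r=r(s)$ and $\eta<1/(s+1)$. A policy with loss at most $c_\eta\Psi_{r(s)}(T)$ makes at least $(1-\eta)(s+1)>s$ switches on average.

**Several optimal solutions.** When the DLP has ties, the seller can choose how much noise to create, and can use that noise to clear a balance.

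**Proposition 2.** *There is an instance with four prices, in which prices 3 and 4 have the same mean revenue and mean consumption, such that $\mathrm{Loss}[6]=O(1)$. If either price 3 or price 4 is removed, then $\mathrm{Loss}[s]=\Theta(\Psi_{s-1}(T))$ for all $s\ge2$.*

*Proof of Proposition 2.* Apply the construction of Theorem 5 to the graph with arcs $1\rightleftarrows2$ and an isolated vertex 3. Add price 4, which opens two products with consumptions $2f_3\pm f_1$. Each sells independently with probability $1/4$ and is priced as before.

After removing price 3 or price 4, the strongly connected components of the noise graph are a 2-cycle and a single vertex. So $\sigma_r=r+2$, and (10) gives the second claim.

With all four prices, let $X=M^{-1}(R_1,R_2,R_3)$, which starts at $(T/6,T/6,T/6)$. Use seven runs:

1. Post 1 until $X_1\le T^{0.6}$.
2. Post 2 until $X_2\le T^{0.35}$.
3. Post 1 until $X_1\le T^{0.2}$.
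4. Post 2 until $X_2\le0$.
5. Post 4 until $X_1\le0$, for at most $\lfloor T/100\rfloor$ periods.
6. Post 1 until $X_1\le0$.
7. Post 3 until an inventory is exceeded.

We first ignore the horizon, and ignore stock-outs during runs 1–6. By Hoeffding's inequality, with probability $1-O(1/T)$ the noise in the first $N$ periods of each run is $O(\sqrt{N\ln T})$, for all $N\le T$. If this holds for runs 1–4 and $T$ is large, they end with $0<X_1\le2T^{0.2}$, $|X_2|=O(1)$ and $X_3=T/6$. Condition on such a state.

During run 5, $X_2$ is constant, $X_3\ge T/10$, and $X_1$ is a lazy simple random walk. Let $V$ be the value of $X_1^+$ at the end of this run. Optional stopping gives $\mathbb EV=O(T^{0.2})$, and the reflection principle gives $\Pr(V>0)=O(T^{-0.3})$. By the Cauchy–Schwarz inequality, $\mathbb E\sqrt V=O(1)$.

Given $V$, run 6 has expected length $V+O(1)$. It therefore ends with $|X_1|=O(1)$ and $\mathbb E|X_2|\le C\,\mathbb E\sqrt{V+1}=O(1)$. Run 7 changes only $X_3$. Since every entry of $f_3$ is at least 1, it ends with $|X_3|=O(1+|X_2|)$.

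On the Hoeffding event, no stock-out occurs before run 7, because $X_3\ge T/10$ while $X_1,X_2\ge-o(T)$. On the same event, the total duration is $T/2+o(T)$, because $X_1+X_2+X_3$ has drift $-1$ under every price. The actual process then agrees with the one just analyzed. The complementary event costs $O(1)$ in expectation. Since revenue equals total consumption, the loss is $O(1)$. □

Determining the possible loss exponents for instances with several optimal solutions remains open.
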